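# Forbidden Minors Beyond Treewidth for Higher-order LP Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the graphs on which a Sherali-Adams relaxation $\mathbb L_r$ solves MAP inference exactly for every binary pairwise model. Rowland, Pacchiano and Weller showed that $K_5$ is the only minimal forbidden minor for treewidth three on which $\mathbb L_4$ fails, and left open the identification of any other minimal forbidden minor for $\mathbb L_4$. We prove that the seven-vertex capped octahedron is one, and that there are at least two more. For every $r\ge4$ we give explicit non-complete minimal forbidden minors with the fewest possible vertices. At level $r$ there are $2^{\Omega(r\log r)}$ minimal forbidden minors, and $2^{\Omega(r\log r)}$ treewidth obstructions on which the relaxation is tight. We also prove a sharp converse to the treewidth condition: tightness of $\mathbb L_4$ forces treewidth at most four. No proof relies on a computer.

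## 1 INTRODUCTION

Finding a most likely configuration of a discrete graphical model, known as MAP inference, is NP-hard even for binary pairwise models. It amounts to a linear program (LP) over the marginal polytope $\mathbb M(G)$ of the model's graph $G$. The relaxation $\mathbb L_r(G)$ of Sherali and Adams (1990) asks only for consistent distributions on sets of at most $r$ variables, and has polynomial size for fixed $r$. We call $G$ *$r$-tight* if $\mathbb L_r(G)=\mathbb M(G)$, so that the relaxation is exact for all potentials.

### 1.1 Treewidth and Forbidden Minors

Graphs of treewidth at most $r-1$ are $r$-tight (Wainwright and Jordan, 2004), and minors of $r$-tight graphs are $r$-tight (Weller, 2016). Write $T_r$ for the minor-minimal graphs of treewidth at least $r$, and $U_r$ for the minor-minimal graphs that are not $r$-tight. These sets agree for $r=2,3$ (Weller, 2016).

Rowland, Pacchiano and Weller (2017, Theorem 12) showed by computation that three of the four graphs in $T_4$ are 4-tight, so that $T_4\cap U_4=\{K_5\}$. They argued, assuming P $\ne$ NP, that $U_4$ has a further member. They left its identification open, suggesting large grids as candidates, and asked how far tightness can extend to graphs of high treewidth.

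### 1.2 Main Contributions

The *capped octahedron* $Q$ is the octahedron with one extra vertex joined to the three vertices of a face.

- In §3 we extend tightness of the octahedron to an infinite family of 3-connected graphs of treewidth four (Theorem 3).
- In §4 we prove that $Q\in U_4$. More generally, for every $r\ge4$ we give explicit members of $U_r\setminus T_r$ on $r+3$ vertices, and show that only $K_{r+1}$ is smaller (Theorem 5).
- Also in §4, we show that both $T_r\setminus U_r$ and $U_r$ have $2^{\Omega(r\log r)}$ members (Theorem 6).
- In §5 we prove that
$$\operatorname{tw}(G)\le3\ \Longrightarrow\ G\text{ is 4-tight}\ \Longrightarrow\ \operatorname{tw}(G)\le4 .$$
We also determine exactly which grids are 4-tight, show that only finitely many quasi 4-connected graphs are, and prove $|U_4|\ge4$ (Theorem 9).

### 1.3 Related Work

The extension complexity bounds of Aboulker et al. (2019) imply unconditionally that sufficiently large grids are not $r$-tight; see also Avis and Tiwary (2015). These bounds are asymptotic. They identify neither a member of $U_4$ nor the exact treewidth threshold.

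Our constructions in §4 build on work on $T_r$. Ramachandramurthi (1997) described its members on $r+2$ vertices, and Gupta, Kaller and Shermer (1999) used graph complements to prove $|T_r|\ge2^{\Omega(r\log r)}$. The argument in §9 uses the Nullstellensatz lower bound for the induction principle (Buss and Pitassi, 1998), in the pebbling form of de Rezende et al. (2021).

## 2 BACKGROUND AND PRELIMINARIES

### 2.1 Certificates for Tightness

We identify vertices with $\{0,1\}$ variables, and assignments with the sets of variables equal to 1. Write $\bar x=1-x$. A *$G$-quadratic* is a linear combination of $1$, the variables, and the products $uv$ for $uv\in E(G)$. A *conjunction* is a product of literals. Let $\mathcal C_r$ be the cone generated by the conjunctions of at most $r$ literals. It contains every nonnegative function of $r$ variables.

The following dual view is standard (see Chan et al., 2016).

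**Lemma 1.** *$G$ is $r$-tight iff every nonnegative $G$-quadratic lies in $\mathcal C_r$. In particular:*

*(i) If $G-X$ is $(r-|X|)$-tight, then $G$ is $r$-tight.*

*(ii) If some $G$-quadratic $f\ge0$ has $f(\emptyset)>0$, and no set of at most $r$ vertices meets all zeros of $f$, then $G$ is not $r$-tight.*

*Proof.* Consistent families of distributions on sets of size at most $r$ correspond to linear functionals $\mu$ on polynomials of degree at most $r$ with $\mu(1)=1$ and $\mu\ge0$ on $\mathcal C_r$. The first claim is therefore LP duality.

For (i), decompose $f$ separately for each assignment of $X$, and multiply by the indicator of that assignment. For (ii), a decomposition of $f$ must use a conjunction equal to 1 at $\emptyset$, say $\prod_{v\in S}\bar v$. This conjunction vanishes at every zero of $f$, so $S$ meets them all. □

### 2.2 Graph-theoretic Preliminaries

A *double wheel* consists of a cycle (the *rim*), two nonadjacent *hubs*, and all edges (*spokes*) between hubs and rim. The octahedron is the double wheel with rim length four. The *square antiprism* $C_8^2$ has vertex set $\mathbb Z_8$, with $i\sim j$ when $i-j\in\{\pm1,\pm2\}$.

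A 3-connected graph is *quasi 4-connected* if no three vertices separate two sets of at least two vertices each.

A *bramble* is a family of connected vertex sets, any two of which meet or are joined by an edge. Its *order* is the least size of a set meeting all its members. A graph has treewidth at least $r$ iff it has a bramble of order at least $r+1$ (Seymour and Thomas, 1993).

We also use the fact that treewidth at most $r-1$ is preserved by adding a vertex whose neighborhood is a clique of size at most $r-1$.

## 3 TIGHT GRAPHS OF TREEWIDTH FOUR

The next lemma allows cubic potentials on every face of the octahedron, subject to a sign condition on one 4-cycle.

**Lemma 2.** *Let $f=f^0+af^1+bf^2\ge0$, where each $f^i$ is a quadratic on the cycle $x_0x_1x_2x_3$. Suppose that the coefficient in $f$ of each edge of this cycle is either nonnegative for all four values of $(a,b)$ or nonpositive for all four. Then $f\in\mathcal C_4$.*

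The proof is in §7.

**Theorem 3.** *Let $G$ be obtained from a double wheel by deleting spokes. Suppose that four rim vertices divide the rim into four open arcs, none of which contains neighbors of both hubs. Then $G$ is 4-tight.*

*Proof.* Let $f\ge0$ be a $G$-quadratic. We eliminate the vertices inside the arcs one at a time, keeping the sign of each rim coefficient independent of the hubs.

The terms involving such a vertex $v$ depend only on $v$, its current rim neighbors $v^-,v^+$, and one hub. Hence $f-\min_vf\in\mathcal C_4$, and it suffices to treat $\min_vf\ge0$. After flipping $v^\pm$ if necessary, the coefficients of $v^-v$ and $vv^+$ are nonpositive for both values of the hub. Partial minimization preserves submodularity, so the same holds for the new coefficient of $v^-v^+$.

When four rim vertices remain, Lemma 2 applies. □

For example, take a rim of any length at least four, with one hub joined to all of it and the other joined to four of its vertices. These graphs are 3-connected, have treewidth four, and are 4-tight.

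## 4 NEW MINIMAL FORBIDDEN MINORS

### 4.1 Building Non-tight Models

**Lemma 4.** *Let $g\ge0$ be an $L$-quadratic with $g(\emptyset)=1$, and suppose that $t$ vertices are needed to meet all its zeros. Form $G$ from $L$ by adding a clique $A$ and joining each $x\in A$ to a set $S_x\subseteq V(L)$. Suppose that, for each $x$, we have $g\ge1$ on all assignments vanishing on $S_x$. Then $G$ is not $(|A|+t-1)$-tight.*

*Proof.* Set
$$f=g+\sum_{x\in A}x\Big(\sum_{v\in S_x}v-1\Big)+\sum_{\{x,x'\}\subseteq A}xx' .$$
For every $x$ we have $g+\sum_{v\in S_x}v\ge1$. So if $j\ge1$ variables of $A$ equal 1, then $f\ge1-j+\binom j2\ge0$. Thus $f\ge0$ and $f(\emptyset)=1$. The zeros of $f$ include those of $g$ and all singletons of $A$. Apply Lemma 1(ii). □

### 4.2 The Smallest Non-complete Forbidden Minors

For positive integers $n_1,n_2,n_3$, define $Q(n_1,n_2,n_3)$ as follows. Take a clique $\{w,y_1,y_2,y_3\}$ and a disjoint clique $A=A_1\sqcup A_2\sqcup A_3$ with $|A_i|=n_i$. Join every vertex of $A_i$ to the two vertices $y_j$ with $j\ne i$. Then $Q=Q(1,1,1)$.

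**Theorem 5.** *Let $r\ge4$.*

*(a) If $n_1+n_2+n_3=r-1$, then $Q(n_1,n_2,n_3)\in U_r\setminus T_r$. In particular, the capped octahedron belongs to $U_4$.*

*(b) The only member of $U_r$ with at most $r+2$ vertices is $K_{r+1}$.*

*Proof.* We use the following observation.

(∗) A graph on $r+2$ vertices whose complement contains a triangle or a three-edge path has treewidth at most $r-1$.

Indeed, deleting $r-1$ vertices leaves no edges in the first case, and deleting $r-2$ vertices leaves a forest in the second.

(a) Write $G=Q(n_1,n_2,n_3)$, and let
$$g=1-y_1y_3-y_2y_3+y_1y_2+2w(1-y_1-y_2+y_3).$$
Then $g\ge0$, and $g\ge1$ when at most one $y_i$ equals 1. Its zeros include $\{y_1,y_3\}$, $\{y_2,y_3\}$ and $\{y_1,y_2,w\}$, which have no common vertex. By Lemma 4 with $t=2$, $G$ is not $r$-tight. Hence $\operatorname{tw}(G)\ge r$. Since $N(w)$ is a triangle, also $\operatorname{tw}(G-w)\ge r$, so $G\notin T_r$.

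For minimality, we check that deleting or contracting any edge gives an $r$-tight graph. The complement of $G-w$ consists of three disjoint stars.

- Deleting an edge with an end in $A$ creates a triangle or a three-edge path in this complement. By (∗), the treewidth is at most $r-1$, also after restoring $w$.
- Contracting an edge of $G-w$ leaves one star untouched. It turns $G-w$ into a non-complete graph on $r+1$ vertices. Again the treewidth is at most $r-1$, also after restoring $w$.
- It remains to delete an edge of $\{w,y_1,y_2,y_3\}$, or contract an edge at $w$. By Lemma 1(i) we may assume $r=4$ and $A_i=\{x_i\}$. By symmetry there are three cases.
  - $Q-y_2y_3$ satisfies Theorem 3, with hubs $x_1,y_1$ and rim $x_2x_3y_2wy_3$.
  - $Q/wy_1$ is the octahedron.
  - In $Q-wy_1$, eliminating $w$ as in Theorem 3 leaves a quadratic on the octahedron.

(b) The graph $K_{r+1}$ is not $r$-tight, by Lemma 4 with $L$ empty, and its proper minors have treewidth at most $r-1$. Now let $G$ have at most $r+2$ vertices and not be $r$-tight. Add isolated vertices so that it has exactly $r+2$.

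By (∗), the complement of $G$ is a disjoint union of stars. If three of these stars have an edge, then $G$ has an induced octahedron, and is $r$-tight by Theorem 3 and Lemma 1(i). So at most two do. Contracting the edge between their two centers, or deleting a suitable vertex if there are fewer, gives $K_{r+1}$. □

In the model just constructed on $Q$, the triangle $x_2y_1y_3$ has exactly two repulsive edges. So this non-tight signing is not equivalent to the all-repulsive one, unlike those of $K_3$, $K_4$ and $K_5$ at their respective levels.

### 4.3 The Number of Forbidden Minors

The theorem of Rowland et al. gives $|T_4\setminus U_4|=3$. This discrepancy grows superexponentially with the level, and so does any complete list of forbidden minors.

**Theorem 6.** *There is $c>0$ such that, for all sufficiently large $r$,*
$$|T_r\setminus U_r|\ge2^{cr\log r}\qquad\text{and}\qquad|U_r|\ge2^{cr\log r}.$$

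The proof is in §8.

## 5 A SHARP CONVERSE FOR $\mathbb L_4(G)$

We need two more non-tight graphs and one purely graph-theoretic result.

**Lemma 7.** *Neither $C_8^2$ nor the double wheel with rim length 51 is 4-tight.*

*Proof.* For $C_8^2$, take $f=2-\sum_ix_i+\sum_{ij\in E}x_ix_j$. This is nonnegative because the independence number is two. Every nonadjacent pair is a zero. Deleting any four vertices leaves such a pair, since there is no 4-clique. Lemma 1(ii) applies. The double wheel is treated in §9. □

**Theorem 8.** *Every graph of treewidth at least five has $K_5$ or $C_8^2$ as a minor.*

The proof is in §10.

**Theorem 9.**

*(a) Every 4-tight graph has treewidth at most four. Infinitely many 3-connected 4-tight graphs attain this bound.*

*(b) The $k\times l$ grid is 4-tight iff $\min(k,l)\le3$.*

*(c) Only finitely many quasi 4-connected graphs are 4-tight.*

*(d) $|U_4|\ge4$.*

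*Proof.* (a) Combine Lemma 7, Theorem 8 and the example after Theorem 3.

(b) If $\min(k,l)\le3$, the treewidth is at most three. In the $4\times4$ grid, divide the outer cycle into four paths, each consisting of a corner and the next two vertices. Contracting these paths gives $C_8^2$.

(c) Oporowski, Oxley and Thomas (1993) proved that, for each $k$, every sufficiently large quasi 4-connected graph has one of the following minors: the double wheel with rim length $k$, the circular or Möbius ladder with $k$ rungs, or $K_{4,k}$. Take $k=51$. The circular ladder has a $C_8^2$ minor, and the last two graphs have $K_5$ minors. By Lemma 7, none of the four is 4-tight.

(d) Choose $H_1,H_2\in U_4$ that are minors of $C_8^2$ and of the double wheel in Lemma 7, respectively. Both are planar, so neither is $K_5$.

In a double wheel, deleting a hub or a rim edge, or contracting a spoke, leaves treewidth at most three. So $H_2$ is a double wheel, possibly with some spokes deleted. By Theorem 3, both its hubs have degree at least five. It has no $K_4$ subgraph, so $H_2\ne Q$.

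Minors of $C_8^2$ on eight vertices have maximum degree at most four. Those on seven vertices have at most 14 edges, whereas $Q$ and the double wheel with rim length five have 15. Hence $H_1\notin\{Q,H_2\}$. □

## 6 CONCLUSION

We have identified a minimal forbidden minor for $\mathbb L_4$ beyond $K_5$, extended it to every higher level, and shown that $\mathbb L_4$ can exceed its treewidth guarantee by exactly one.

We have not determined all of $U_4$. In particular, we know the graphs $H_1,H_2$ above only as minors of explicit graphs. We also do not know whether $T_r\cap U_r=\{K_{r+1}\}$ for $r\ge5$.

## References

P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, and J. Seif. Extension complexity of the correlation polytope. *Operations Research Letters*, 2019.

D. Avis and H. R. Tiwary. On the extension complexity of combinatorial polytopes. *Mathematical Programming*, 2015.

S. Buss and T. Pitassi. Good degree bounds on Nullstellensatz refutations of the induction principle. *Journal of Computer and System Sciences*, 1998.

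S. O. Chan, J. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 2016.

F. Chung, P. Diaconis, and R. Graham. Combinatorics for the East model. *Advances in Applied Mathematics*, 2001.

S. de Rezende, O. Meir, J. Nordström, and R. Robere. Nullstellensatz size-degree trade-offs from reversible pebbling. *Computational Complexity*, 2021.

A. Gupta, D. Kaller, and T. Shermer. On the complements of partial $k$-trees. In *ICALP*, 1999.

M. Li, J. Tromp, and P. Vitányi. Reversible simulation of irreversible computation. *Physica D*, 1998.

B. Oporowski, J. Oxley, and R. Thomas. Typical subgraphs of 3- and 4-connected graphs. *Journal of Combinatorial Theory, Series B*, 1993.

S. Ramachandramurthi. The structure and number of obstructions to treewidth. *SIAM Journal on Discrete Mathematics*, 1997.

R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and its Applications*, 1969.

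M. Rowland, A. Pacchiano, and A. Weller. Conditions beyond treewidth for tightness of higher-order LP relaxations. In *AISTATS*, 2017.

P. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B*, 1993.

H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 1990.

R. Thomas and J. M. Thomson. Excluding minors in nonplanar graphs of girth at least five. *Combinatorics, Probability and Computing*, 2000.

K. Wagner. Über eine Eigenschaft der ebenen Komplexe. *Mathematische Annalen*, 1937.

M. Wainwright and M. Jordan. Treewidth-based conditions for exactness of the Sherali-Adams and Lasserre relaxations. Technical Report 671, UC Berkeley, 2004.

A. Weller. Characterizing tightness of LP relaxations by forbidding signed minors. In *UAI*, 2016.

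# APPENDIX: SUPPLEMENTARY MATERIAL

The remaining proofs appear in this order:

- §7 Proof of Lemma 2
- §8 Proof of Theorem 6
- §9 Non-tightness of a Long Double Wheel
- §10 Proof of Theorem 8

## 7 Proof of Lemma 2

Write $f_{ab}$ for the restriction of $f$ to given values of $a,b$. Then
$$f_{10}+f_{01}=f_{11}+f_{00}.\tag{1}$$
Flip variables so that $x_0x_1$, $x_1x_2$ and $x_2x_3$ have nonpositive coefficients. If $x_3x_0$ does too, every $f_{ab}$ is submodular. It then lies in $\mathcal C_2$, because $\mathbb L_2$ is exact for attractive models, and we are done. So assume that $x_3x_0$ has nonnegative coefficient.

### 7.1 Decomposing the Restrictions

Index the eight literals by $\mathbb Z_8$, with $x_{j+4}=\bar x_j$, and put $D_j=x_j\bar x_{j+1}$. Since $D_j-D_{j+4}=x_j-x_{j+1}$, the function
$$C=D_j+D_{j+1}+D_{j+2}+D_{j+3}-x_j\tag{2}$$
does not depend on $j$. It satisfies
$$2C=\sum_{j\in\mathbb Z_8}D_j-1,\qquad C=\bar x_0(D_1+D_2)+x_0(D_5+D_6)\in\mathcal C_3 .$$
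The functions $D_0,\dots,D_7,C$ span the nine-dimensional space of quadratics on the cycle, so they form a basis. Call the 17 functions $x_j,D_j,C$ *atoms*.

**Lemma 10.** *Each $g=f_{ab}$ is a nonnegative combination of atoms.*

*Proof.* Write $g=\sum_je_jD_j+tC$. At the assignment $x_{j-3}=\dots=x_j=1$, the only nonzero basis function is $D_j$. So $e_j\ge0$, and we may assume $t<0$.

We use the usual half-integral rounding. By Farkas' lemma, it suffices to show $\mu(g)\ge0$ for every linear functional $\mu$ that is nonnegative on atoms. By the sign assumptions, $g$ is an affine function plus a nonnegative combination of $D_0,\dots,D_3$. If $\mu(1)=0$, then $\mu$ vanishes on literals and $\mu(g)\ge0$.

So let $\mu(1)=1$ and $m_j=\mu(x_j)$. Let $\mu_m$ be the functional with $\mu_m(x_j)=m_j$ and $\mu_m(D_j)=\max(0,m_j-m_{j+1})$. Then $\mu(g)\ge\mu_m(g)$.

For $\theta$ uniform on $(0,\frac12)$, round $m_j$ to 1 if $m_j>\frac12+\theta$, to 0 if $m_j<\frac12-\theta$, and to $\frac12$ otherwise. This preserves expectations, order and complementation. Hence $\mu_m$ is an average of functionals $\mu_{m'}$ with $m'$ half-integral.

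If every $m'_j$ is $\frac12$, then $\mu_{m'}(g)=-t/2>0$. Otherwise some $m'_j$ is integral. Rounding the halves among $m'_{j+1},m'_{j+2},m'_{j+3}$ all up or all down expresses $\mu_{m'}$ as the average of two evaluations. So $\mu_{m'}(g)\ge0$. □

### 7.2 Reduction to Minimal Relations

A *relation* is an identity between two formal nonnegative combinations of nonnegative functions of $x$. A *realization* of a relation is a function $f$ obtained by dividing the coefficients on its left between $f_{10},f_{01}$, and those on its right between $f_{11},f_{00}$. We use two facts.

(R1) If a relation involves only $k$ variables, its realizations lie in $\mathcal C_{k+1}$. Indeed, for fixed $x$, a realization is a nonnegative affine function of $(a,b)$ by (1). It is therefore a nonnegative combination of $a,\bar a,b,\bar b$.

(R2) A realization of a sum of relations is a sum of realizations of those relations. To see this, divide each term in the same proportions in every summand.

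By Lemma 10, our function $f$ realizes a relation between atoms. Every linear dependency is a sum, without cancellation, of dependencies of minimal support (Rockafellar, 1969). So by (R2) it suffices to treat trivial relations $p=p$ and relations of minimal support.

A realization of $p=p$ is $p\in\mathcal C_3$ times a nonnegative affine function of $(a,b)$, so it lies in $\mathcal C_4$. If a relation omits $C$, then each $f_{ab}$ lies in $\mathcal C_2$, and again $f\in\mathcal C_4$.

Flipping $a$ exchanges the two sides of a relation. After scaling, the remaining relations are therefore
$$\sum_j\kappa_jD_j=C+\sum_j\ell_jx_j,\tag{3}$$
with negative terms understood to be moved to the other side. By (2), identity (3) holds iff
$$\sum_j\ell_j=1,\qquad\kappa_j=\ell_{j-3}+\ell_{j-2}+\ell_{j-1}+\ell_j .$$
Rotations and reflections of the literal indices permute the $D_j$ and fix $C$. We use these symmetries freely.

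### 7.3 Conditioning on a Diagonal

Call position $j$ *covered* if $|\ell_j|$ is at most the sum of $|\ell_i|$ over those $i\in\{j-1,j+1\}$ with $\ell_i\ell_j<0$. Positions with $\ell_j=0$ are covered.

**Lemma 11.** *If $j$ is covered, then setting $x_{j-1}=x_{j+1}=1$ in any realization of (3) gives a function in $\mathcal C_2$.*

*Proof.* Every atom becomes $0$, $1$, or a literal of $\xi=x_j$ or $\eta=x_{j+2}$. In particular, $C$ becomes $\bar\xi$. Only $x_j$ becomes $\xi$, and only $x_{j\pm1}$ become 1.

Since the relation is an identity, $\xi$ and $\bar\xi$ both have net coefficient $\ell_j$ on the right. As $j$ is covered, the side opposite $\xi$ contains a constant of at least $|\ell_j|$. So the restricted relation is the sum of a multiple of $\bar\xi=\bar\xi$, of $|\ell_j|$ times $1=\xi+\bar\xi$ (suitably oriented), and of a relation involving only $\eta$. Apply (R1) and (R2). □

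The four odd values of $j$ correspond to the four assignments of $(x_0,x_2)$, and the even values to those of $(x_1,x_3)$. So we are done if all odd positions, or all even positions, are covered. Call the other minimal relations *exceptional*.

### 7.4 Listing the Exceptional Relations

**Lemma 12.** *Up to symmetry, an exceptional relation has $\ell=(1,0,0,-1,0,\ell_5,\ell_6,0)$, where $(\ell_5,\ell_6)$ is $(1,0)$, $(2,-1)$ or $(0,1)$.*

*Proof.* Place $\ell_0,\dots,\ell_7$ on a circle, with gap $j$ between $\ell_j$ and $\ell_{j+1}$. The $m$ nonzero entries divide the gaps into $m$ classes. The diameter joining gaps $j$ and $j+4$ splits the entries into two halves, with sums $\kappa_j$ and $\kappa_{j+4}=1-\kappa_j$. Call it *flat* if one of these sums is zero.

The flat diameters connect the $m$ classes. Otherwise, let $\Lambda$ be the indicator of the gaps in one component, and put
$$\ell'_j=\Lambda(j)-\Lambda(j-1),\qquad\kappa'_j=\Lambda(j)-\Lambda(j-4).$$
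Then $\sum\kappa'_jD_j=\sum\ell'_jx_j$ is a nonzero dependency that uses only atoms of (3) and omits $C$. This contradicts minimality.

As there are four diameters, $m\le5$. A single nonzero entry cut off by a flat diameter must equal 1. This rules out $m=2$, and $m=1$ is not exceptional.

*Case $m=3$.* Two entries are cut off singly, so the entries are $-1,1,1$, say at positions $0<p<q<8$. Cutting off each 1 by a half of four positions requires $q\ge5$ and $p\le3$.

If $p=1$ or $q=7$, at most one position is uncovered. If $(p,q)=(2,6)$, all odd positions are covered. Up to reflection, this leaves $(2,5)$ and $(3,5)$. Rotating by three gives the first and third listed vectors.

*Case $m=4$.* View the classes as the corners of a quadrilateral. Three flat diameters form a spanning tree on them. Since diameters cross, the tree does not contain two opposite sides. So it is a star, or it consists of one side and both diagonals.

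In a star, two consecutive nonzero entries equal 1, and the diagonal pairs each of them with one of the other two entries. One pair has sum 1, which forces an entry to vanish. So the tree is not a star.

The side cuts off an entry, say $\ell_0=1$. Each diagonal pairs $\ell_0$ with a neighboring nonzero entry, and this pair must have sum 0. Thus the entries are $1,-1,2,-1$, at positions $0<p<u<q<8$. The three halves involved give $p\le3$, $q\ge5$ and $q-p\le3$.

Up to reflection, $q=5$ and $p\in\{2,3\}$. If $u=4$, all odd positions are covered. Otherwise $(p,u,q)=(2,3,5)$, which reflects to the second listed vector.

*Case $m=5$.* All four diameters are flat and they form a tree. So every $\kappa_j$ lies in $\{0,1\}$. No two of the three zero entries are antipodal, since two diameters would then join the same pair of classes. Rotate so that $\ell_0,\ell_4\ne0$.

For $j=1,2,3$, exactly one of $\ell_j,\ell_{j+4}$ vanishes. Hence the three differences $\ell_j-\ell_{j+4}=\kappa_j-\kappa_{j-1}$ are $\pm1$, with alternating signs. It follows that $\kappa_3=1-\kappa_0=\kappa_4$, so $\ell_4=\ell_0$.

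We claim that position 1 is covered. Suppose $\ell_1\ne0$, so that $\ell_1=\pm1$. If $\ell_2\ne0$, then $\ell_2=-\ell_1$. Otherwise $\ell_6=\ell_1$, and summing all entries gives $2\ell_0+2\ell_1\pm1=1$. Then $\ell_0+\ell_1\in\{0,1\}$, so the nonzero integer $\ell_0$ has sign opposite to $\ell_1$. This proves the claim.

By the symmetries preserving $\{0,4\}$, all odd positions are covered. So this case is not exceptional. □

### 7.5 Certifying the Exceptional Relations

The three relations are
$$x_3+2D_0+D_1+D_2+D_7=C+x_0+x_5+D_4,\tag{4}$$
$$x_3+x_6+2D_0+D_2+D_5+D_7=C+x_0+2x_5+D_4,\tag{5}$$
$$x_3+2D_0+2D_1+D_2+D_7=C+x_0+x_6+D_4+D_5.\tag{6}$$

For (4) and (5), we show that both restrictions of $x_0$ lie in $\mathcal C_3$. For $x_0=1$, this follows from Lemma 11 at positions 1 and 7. For $x_0=0$, we have $D_0=0$, $D_4=x_1$, $D_7=\bar x_3$ and $C=D_1+D_2$. Relation (4) becomes the sum of
$$x_3+\bar x_3=x_1+\bar x_1,\qquad D_2=D_2,\qquad D_1=D_1 .$$
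Relation (5) becomes the same sum with the last summand replaced by $\bar x_2+D_5=\bar x_1+D_1$. Each summand involves two variables, so (R1) and (R2) apply.

For (6), by convexity we may assume that each term is assigned wholly to one part $f_{ab}$.

- If $x_0$ or $x_6$ lies in the same part as $C$, then (2) eliminates $C$, and all four parts lie in $\mathcal C_2$.
- If $x_6$ and $D_5$ lie in the same part, replace their sum by the equal sum $x_5+D_1$. The relation becomes the sum of (4) and $D_1=D_1$. The reflection $x_j\mapsto x_{6-j}$ preserves (6), and handles $x_0$ and $D_4$ in the same way.
- Otherwise $D_4$ and $D_5$ lie in the same part. The only uncovered odd position is 3, which corresponds to $(x_0,x_2)=(0,1)$. There $D_4+D_5=1$, and all other terms depend only on $x_3$. So this restriction lies in $\mathcal C_2$ by (R1), and Lemma 11 handles the other three.

This proves Lemma 2. □

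## 8 Proof of Theorem 6

Let $r$ be large and $k=2\lfloor r/12\rfloor$. Let $\Gamma$ be a cubic bipartite graph on a set $Y$ of $k$ vertices. There are $2^{\Omega(k\log k)}$ such graphs up to isomorphism.

Take a set $A$ of size $r+3-k\ge5k$. Partition it into sets $A_e$ of size at least three, one for each of the $3k/2$ edges $e$ of $\Gamma$. Let $B$ be the complete graph on $V=A\cup Y$, minus all edges between $A_e$ and the two ends of $e$, for every $e$.

Form $G_\Gamma$ from $B$ by adding a vertex $w_P$, adjacent exactly to $Y$, for each non-edge $P$ of $\Gamma$.

**Lemma 13.** *Any minor $H$ of $G_\Gamma$ with treewidth at least $r$ determines $\Gamma$ up to isomorphism.*

*Proof.* For each $e\in E(\Gamma)$, the graph $B$ has a tree decomposition with two bags: $V\setminus e$, of size $r+1$, and $V\setminus A_e$, of size at most $r$. Two operations therefore reduce its treewidth below $r$.

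- *Contracting an edge.* Since $\Gamma$ has three disjoint edges, we can choose $e$ so that $e\cup A_e$ misses both ends. The first bag shrinks.
- *Deleting an edge $xv$ with $x\in A_e$.* Split the first bag into one omitting $v$ and one omitting $x$. Attach $V\setminus A_e$ to the latter.

Fix branch sets for $H$. Let $B'$ be the subgraph of $H$ induced by the branch sets that meet $V$, with all edges added between those that meet $Y$. Since $Y$ is a clique, $B'$ is a minor of $B$. Every other branch set is a single vertex $w_P$, whose neighbors lie in a clique of $B'$ of size at most $k<r$. Hence $\operatorname{tw}(B')\ge r$.

So $B'$ is a spanning subgraph of $B$ that contains every edge with an end in $A$, and these are edges of $H$. It follows that $V$ is the set of vertices of degree greater than $k$ in $H$. Within $V$, each vertex of $A$ has exactly two non-neighbors, and each vertex of $Y$ has at least nine. The pairs of non-neighbors of the vertices of $A$ are the edges of $\Gamma$. □

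Since $\Gamma$ is triangle-free, any $j$ vertices of $Y$ contain at least $\binom j2-\lfloor j^2/4\rfloor\ge j-2$ non-edges. Consequently, at least $k-2$ vertices are needed to meet all the sets $P\cup\{w_P\}$. The same holds for the sets $P$.

*The bound on $|U_r|$.* Let
$$g=1-\sum_Pw_P\Big(\sum_{y\in P}y-\sum_{y\in Y\setminus P}y-1\Big).$$
The bracket equals 1 when the assignment on $Y$ is exactly $P$, and is nonpositive otherwise. So $g\ge0$, every $P\cup\{w_P\}$ is a zero, and $g\ge1$ when the assignment on $Y$ is contained in an edge of $\Gamma$.

By Lemma 4 with $t=k-2$, the graph $G_\Gamma$ is not $r$-tight. It has a minor in $U_r$, and this minor determines $\Gamma$ by Lemma 13.

*The bound on $|T_r\setminus U_r|$.* Let $y_0$ have neighbors $y_1,y_2,y_3$ in $\Gamma$, and put $B^-=B-y_0y_1$. The singletons of $A$ and the non-edges of $\Gamma$ form a bramble in $B^-$ of order at least $|A|+k-2=r+1$. So $B^-$ has a minor in $T_r$, which determines $\Gamma$.

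The vertices $y_0,\dots,y_3$, together with one vertex from each $A_{y_0y_i}$, induce a copy of $Q-wy_1$ in $B^-$. This graph is 4-tight by Theorem 5. There are $r-4$ other vertices, so $B^-$ is $r$-tight by Lemma 1(i). Its minor in $T_r$ is therefore not in $U_r$. □

## 9 Non-tightness of a Long Double Wheel

Let the hubs be $a,b$ and the rim be $x_0,\dots,x_{50}$, and put $x_{51}=\bar x_0$. Let $c_i$ be $a$, $b$ or $1$ according as $i\equiv0$, $1$ or $2\pmod3$. Define
$$f=(1-a-b)x_0+\sum_{i=0}^{50}\big(c_i\,x_i\bar x_{i+1}+\bar c_i\,\bar x_ix_{i+1}\big).$$
The $i$th summand equals $\bar x_ix_{i+1}+c_i(x_i-x_{i+1})$, so $f$ is a quadratic on the double wheel. If $a=b=1$, then $f=\sum_ix_i\bar x_{i+1}-x_0\ge0$. Otherwise every term is nonnegative. Hence $f\ge0$.

Suppose that $f$ is a positive combination of conjunctions of at most four literals. Each of them vanishes on all zeros of $f$. Substitute $a=b=1$ and $x_i=y_{\lfloor i/3\rfloor}$, where $y_0=1$ and $y_{17}=0$.

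We claim that each conjunction becomes zero, or some $y_k\bar y_{k+1}$ times at most two literals. Conjunctions containing $\bar a$ or $\bar b$ become zero. None contains both $a$ and $b$, because every monotone string $x_0,\dots,x_{50}$ is a zero when $a=b=1$, and any two consistent rim literals extend to such a string.

For any other conjunction, the rim literals are incompatible with $f=0$ at $(a,b)=(1,0)$ or at $(a,b)=(0,1)$. In both states, $f=0$ is a 2-CNF formula with one clause per rim edge, and it is satisfied by $x_0=\dots=x_{50}=0$. So some literal $\lambda$ of the conjunction implies, along a chain of clauses, the negation of a literal $\lambda'$ of the conjunction.

Each $x_{3k+1}$ occurs with only one polarity, so no chain passes through it. A chain therefore uses at most one of the clauses forbidding $x_{3k+2}\bar x_{3k+3}$. The substitution identifies the two ends of each of its other steps. Hence $\lambda\lambda'$ becomes $0$ or $y_k\bar y_{k+1}$, which proves the claim.

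The substitution turns $f$ into $\sum_{k=0}^{16}y_k\bar y_{k+1}-1$. We obtain an identity on $\{0,1\}^{16}$ of the form
$$1=\sum_{k=0}^{16}y_k\bar y_{k+1}\,p_k,\qquad\deg p_k\le2.\tag{7}$$

In reversible pebbling of a path, position $k+1$ may be pebbled or unpebbled whenever $k=0$ or position $k$ is pebbled. Starting from the empty path with at most $n$ pebbles, no position beyond $2^n-1$ can be reached (Li et al., 1998; Chung et al., 2001).

Define a linear functional by $\mu(\prod_{i\in S}y_i)=1$ if $S\subseteq\{1,\dots,16\}$ is reachable with four pebbles, and $\mu(\prod_{i\in S}y_i)=0$ otherwise. Let $M$ be a monomial of degree at most two. For $k\le15$, the sets of $My_k$ and $My_ky_{k+1}$ are equal or one move apart, so $\mu(My_k\bar y_{k+1})=0$. Also $\mu(My_{16})=0$.

Thus $\mu$ vanishes on the right side of (7), while $\mu(1)=1$. This contradiction completes the proof of Lemma 7. □

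## 10 Proof of Theorem 8

Let $G$ be minor-minimal with treewidth at least five, and suppose that it has no $K_5$ minor. Then $G$ has at least seven vertices. We find a $C_8^2$ minor.

### 10.1 Connectivity and Planarity

Consider a separation $(V_1,V_2)$ with separator $S=V_1\cap V_2$, where neither $V_i$ equals $S$. Completing $S$ to a clique in $G[V_1]$ and in $G[V_2]$ gives two graphs, one of which has treewidth at least five. By minimality, that graph is not a minor of $G$. Applied to a smallest separator, this shows that $G$ is 3-connected.

Now let $|S|=3$. If $|V_2\setminus S|\ge2$, then $G[V_2]$ contains a cycle, because its vertices outside $S$ have degree at least three. Three disjoint paths from this cycle to $S$ show that the completion of $G[V_1]$ is a minor of $G$. Hence $G$ is quasi 4-connected.

The completion of $G[V_1]$ is also a minor if $V_2\setminus S$ is a single vertex and $S$ spans an edge. Hence no vertex of degree three lies in a triangle.

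By Wagner's theorem (1937), a 3-connected nonplanar graph with no $K_5$ minor is the Wagner graph, or has three vertices whose deletion leaves at least three components. The Wagner graph has treewidth four. The second alternative contradicts quasi 4-connectivity on seven or more vertices. So $G$ is planar.

### 10.2 Graphs with a 4-cycle

Suppose that $G$ has a 4-cycle. Fix a bramble of order at least six. For $|X|\le5$, let $\beta(X)$ be the unique component of $G-X$ containing a member of the bramble.

Call a set $S=\{s_0,s_1,s_2,s_3\}$ a *ring* if $G-\beta(S)$ contains four disjoint connected sets, one containing each $s_i$, with cyclically consecutive sets adjacent. A 4-cycle is a ring. Choose a ring with $R=\beta(S)$ minimal.

The set $R\cup N(R)$ meets every member of the bramble, so it has at least six vertices. We claim $N(R)=S$. Otherwise $|R|\ge3$, and by §10.1 the graph $G-R$ is a star with three edges. This contradicts the definition of a ring.

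For $v\in R$, put $R_v=\beta(S\cup\{v\})$. Every $s\in S$ has a neighbor in $R_v$. If not, a path from $s$ to $v$ in $G[R\cup\{s\}]$ avoids $R_v$. Adding this path to the connected set containing $s$ makes $(S\setminus\{s\})\cup\{v\}$ a ring with the smaller component $R_v$.

In the block-cut tree of $G[R]$, direct the edge between a cut vertex $v$ and a block $K$ towards $K$ if $K-v\subseteq R_v$, and towards $v$ otherwise. Each cut vertex has an outgoing edge, so some block $K$ is a sink. Then $K-v\subseteq R_v$ for all $v\in K$.

The connected sets $R\setminus R_v$, for $v\in K$, partition $R$. Each $s_i$ has neighbors in at least two of them. Contract these sets and the four sets of the ring, and delete all other vertices. We obtain a plane graph containing the cycle $s_0s_1s_2s_3$ and the block $K$, in which every $s_i$ has at least two neighbors in $K$.

If $K$ were a single edge, there would be a $K_5$ minor. So $K$ is 2-connected, and $S$ lies in a face of $K$ bounded by a cycle $Z$. Choose two neighbors $p_i\ne q_i$ of each $s_i$ on $Z$. By planarity, they can be labeled to occur in the cyclic order $p_0,q_0,p_1,\dots,q_3$, where $q_i=p_{i+1}$ is allowed. Contracting the four disjoint arcs from $q_i$ to $p_{i+1}$ yields a $C_8^2$ minor.

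### 10.3 Graphs with No 4-cycle

We use a theorem of Thomas and Thomson (2000): every planar graph with minimum degree at least three and girth at least five has the dodecahedron as a minor.

The dodecahedron consists of two pentagons and a 10-cycle joined to them alternately. Contracting the ten joining edges gives $C_{10}^2$. Contracting its edges $\{0,2\}$ and $\{1,3\}$ then gives $C_8^2$. So it suffices to find a minor of $G$ with minimum degree at least three and girth at least five.

As $G$ has no 4-cycle, its triangles are edge-disjoint. Form a graph $J$ whose nodes are the triangles of $G$, and whose edges are the vertices of degree four that lie in two triangles. Call the nodes and edges of $J$ *cyclic* if their component contains a cycle.

Choose one vertex of each triangle, its *apex*, as follows.

- In a tree component of $J$, make every edge an apex, by rooting the tree. The root triangle takes any of its vertices.
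- In any other component, assign distinct incident edges to the nodes, by orienting a spanning unicyclic subgraph.

Obtain $G'$ by deleting from each triangle the edge opposite its apex.

A vertex of degree $d$ in $t\ge1$ triangles has $d\ge\max(4,2t)$, and loses at most $t$ edges. So every vertex has degree at least three in $G'$, except for cyclic vertices that are not apexes. These have degree two.

We show that every cycle $Z$ of $G'$ has at least five vertices of degree at least three. Divide $Z$ into $h$ segments, each being either its intersection with the edges of one triangle or a single edge in no triangle. The $h$ junctions between segments form a cycle of $G$. We have $h\ge3$ by edge-disjointness. If $h=3$, all three segments would lie in one triangle, which is impossible. Also $h\ne4$, so $h\ge5$.

Suppose that $h'$ of the segments lie in cyclic triangles. Each cyclic junction is followed by such a segment, so at least $h-h'$ junctions are not cyclic. The apexes of these $h'$ triangles are distinct cyclic vertices on $Z$. Together, these give $h$ vertices of $Z$ with degree at least three.

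Suppressing the vertices of degree two in $G'$ therefore gives the required minor. □
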